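# The Price of Interference in Over-the-Air Decentralized Federated Learning Is Θ(log N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (FL) with over-the-air computation (AirComp) usually avoids interference by scheduling receivers in separate transmission blocks. One consensus phase among $N$ devices can then take $N$ blocks. We ask how much of the spectral gap of a mixing matrix can be kept with only two blocks, one antenna per device, and no more noise per step than the scheduled scheme allows. The worst-case answer is a fraction $\Theta(1/\log N)$. For every topology, every mixing matrix and arbitrary path losses, we construct a half-duplex step that attains this fraction under independent reciprocal fading. Its effective matrix preserves the average exactly, and its only instantaneous channel knowledge is one superposed pilot per device. Conversely, some networks have a mixing matrix with constant gap, although every one-hop linear step with $R$ blocks has gap $O(R/\log N)$, even with full duplex and global channel knowledge. For arbitrary known reciprocal channels, two blocks lose at most $O(\log^2N)$.

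## I. Introduction

FL trains a common model on data that stay on the devices, so its cost over a wireless network is largely the cost of exchanging models. AirComp lowers this cost by letting the channel add simultaneous transmissions [2]. With a single server, each device inverts its own channel and one block suffices.

Without a server there are many receivers, and a transmitter cannot invert all of its channels at once. Shi, Zhou and Shi [1], following [3], [4], therefore schedule the receivers. They keep the links whose gain exceeds a threshold $\gamma$, choose a mixing matrix $W$ on these links, and never serve two receivers with a common neighbor in the same block. The threshold bounds the noise of a consensus step by $d\sigma^2B^2/(\gamma^2P)$, the quantity that sets the error floor in their theorem. Progress is counted in consensus steps, each of which needs at least as many blocks as the maximum degree.

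Later work optimizes collision-free schedules [5], uses multiple antennas [6], or lets all devices transmit together. In the non-coherent scheme of [7], the mean mixing weights are the average channel gains. Deng, Chen and Larsson [8] reshape these weights by fixed transmit and receive scalings, and give up double stochasticity. The ratio consensus of [9] uses reciprocity and a superposed pilot, but assumes positive real channels. To our knowledge, no such scheme has been compared with the best mixing matrix of a general network. Section IV shows that interference-free scheduling and fixed symmetric scaling can both lose a factor of order $N$ per block. The closest analogue of our result is the logarithmic loss between ordinary and collision-free vertex expansion in radio networks [10].

In this paper, we determine the worst-case loss at the noise level of [1]. Two blocks always retain an $\Omega(1/\log N)$ fraction of the gap, and no one-hop linear step can guarantee more per block.

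The proofs use several known ideas. Conjugating a superposed channel appears in multi-antenna FL with a server [11], [12]. Our power control is a capped form of Sinkhorn scaling, whose connection with matchings is developed in [13]. Matchings in Euclidean embeddings are used for fastest mixing chains in [14]. We combine length scales by measured descent [15]. Lemma 4 is a two-sided Euclidean version of the random zero sets of Chang, Naor and Ren [16], for which we give a direct proof. The converse adapts the triangular-minor bound of index coding [17].

*Notations.* Logarithms are natural unless a base is shown, and $c$ denotes a positive absolute constant. We write $\|\cdot\|$ for the Euclidean or operator norm and $\succeq$ for the semidefinite order. The Laplacian $L$ of symmetric weights $\xi_{ij}$ is defined by $(Lx)_i=\sum_j\xi_{ij}(x_i-x_j)$.

## II. System Model and Problem Formulation

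### A. System Model

Each device $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, holds a model $\theta_i\in\mathbb C^d$. As in [1], a bound $B$ on the model norms is used to normalize the transmit power.

The channel is reciprocal, with $h_{ij}=h_{ji}\in\mathbb C$ and $h_{ii}=0$. It is constant during a consensus step and independent across steps. Put $\Lambda_{ij}=\mathbb E|h_{ij}|^2$. The graph $\mathcal G$ joins $i$ and $j$ when $\Lambda_{ij}\ge\gamma^2$. Weaker links are not edges of $\mathcal G$, but they still interfere.

A *mixing matrix* is a symmetric, nonnegative, doubly stochastic matrix $W=(w_{ij})$ whose off-diagonal support lies in $\mathcal G$. We write $\beta=\|W-\mathbf 1\mathbf 1^\top/N\|$.

### B. Communication Model

A step uses $R$ blocks. In block $r$, device $j$ sends $(\sqrt P/B)\,b_j^r\theta_j$, and device $i$ receives
$$
y_i^r=\frac{\sqrt P}{B}\sum_jh_{ij}b_j^r\theta_j+z_i^r,\qquad z_i^r\sim\mathcal{CN}(0,\sigma^2I_d),
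$$
with independent noise vectors. Its new model is $\hat w_{ii}\theta_i+(B/\sqrt P)\sum_ra_i^ry_i^r$. Apart from noise, the step applies a matrix $\hat W$ with
$$
\hat w_{ij}=h_{ij}\sum_{r=1}^Ra_i^rb_j^r\qquad(i\ne j).\tag{1}
$$
The coefficients may depend on all channels and on shared randomness, but not on the models or the noise. Signals are not relayed within a step.

**Definition 1 (Consensus step).** Such a scheme is a *consensus step with noise factor $Q$* if $\hat W\mathbf 1=\mathbf 1$ and $\mathbf 1^\top\hat W=\mathbf 1^\top$ almost surely, $\hat W$ has finite second moments, and for all $i$ and $r$,
$$
\mathbb E|b_i^r|^2\le1,\qquad \gamma^2\sum_{r'}\mathbb E|a_i^{r'}|^2\le Q.
$$
Its *decrement* and *gap* are
$$
\mathcal D=I-\mathbb E[\hat W^H\hat W],\qquad \operatorname{gap}(\hat W)=\min\{x^H\mathcal Dx:\ \|x\|=1,\ \mathbf 1^\top x=0\}.
$$

The bound on $b_i^r$ is the power constraint. The bound on $a_i^r$ limits the mean-square noise at each device to $Q\,d\sigma^2B^2/(\gamma^2P)$. For fixed magnitudes $|h_{ij}|$, scheduled channel inversion takes $b_j^r=\gamma w_{ij}/h_{ij}$ and $a_i^r=1/\gamma$ in the block serving $i$. It has $Q=1$ and gap $1-\beta^2$.

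The gap is the mean-square consensus rate used in decentralized learning with random mixing [18]. Let $V^t=\frac1N\sum_i\|\theta_i^t-\bar\theta^t\|^2$ be the disagreement after $t$ independent steps of gap $g>0$. Since the noise has mean zero,
$$
\mathbb EV^t\le(1-g)^tV^0+\frac Qg\,\frac{d\sigma^2B^2}{\gamma^2P}.\tag{2}
$$

### C. Two-Block Consensus Algorithm

Take disjoint sets $S,T\subseteq\mathcal N$ and numbers $p_i\in[0,1]$ for $i\in S\cup T$. Define
$$
\pi_{ij}=\pi_{ji}=p_ip_j\Lambda_{ij}/\gamma^2\quad(i\in S,\ j\in T),\qquad q_i=\sum_j\pi_{ij},
$$
with $\pi_{ij}=0$ for all other pairs. We call $\omega=(S,T,p)$ a *plan* if every $q_i\le1$. Let $L_\omega$ be the Laplacian of the weights $\pi_{ij}$.

> **Algorithm 1: Two-block consensus**
>
> 1. Draw a plan from a fixed distribution, using shared randomness. Set $v_j=1$ for $j\in T$.
> 2. *First block.* Each $j\in T$ sends a pilot and its model with precoder $b_j=\sqrt{p_j}\,v_j$. Each $i\in S$ obtains $s_i=\sum_{j\in T}h_{ij}b_j$ and $y_i$.
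> 3. *Second block.* Each $i\in S$ sends a pilot and its old model with precoder $b_i=p_i\bar s_i/\gamma$. Each $j\in T$ obtains $s_j=\sum_{i\in S}h_{ij}b_i$ and $y_j$.
> 4. Each $i\in S\cup T$ sets $\theta_i\leftarrow\theta_i+\frac{b_i}{8\gamma}\big(\frac B{\sqrt P}y_i-s_i\theta_i\big)$.

We assume that the scalar $s_i$ is measured exactly. This replaces the perfect knowledge of every link assumed in [1]. By reciprocity,
$$
\hat W=I-\tfrac18\hat L,\tag{3}
$$
where $\hat L$ is the Laplacian of the symmetric weights $\xi_{ij}=b_ih_{ij}b_j/\gamma$ between $S$ and $T$. Hence the rows and columns of $\hat W$ sum to one in every realization.

## III. Convergence Analysis

**Assumption 1.** The coefficients $h_{ij}$, $i<j$, are independent and circularly symmetric, and $\mathbb E|h_{ij}|^4\le2\Lambda_{ij}^2$.

This covers Rayleigh fading with arbitrary path losses. It also covers fixed magnitudes with independent uniform phases, for which $\mathcal G$ is the instantaneous threshold graph of [1].

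**Theorem 1.** *Let Assumption 1 hold, and let $W$ be any mixing matrix on $\mathcal G$. There is a distribution on plans, depending only on $\Lambda$, $\gamma$ and $W$, for which Algorithm 1 is a consensus step with noise factor $1/64$ and*
$$
\mathcal D\succeq\frac c{\log N}(I-W).
$$
*In particular, $\operatorname{gap}(\hat W)\ge c(1-\beta)/\log N$.*

*Proof.* See Appendices A and B. ∎

**Theorem 2.** *Let $N\ge16$ and $Q>0$. Let $\phi_{ij}=\phi_{ji}$ be any random variables that are almost surely nonzero and satisfy $\mathbb E|\phi_{ij}|^2=1$. There are gains $\Lambda_{ij}$ such that, for $h_{ij}=\sqrt{\Lambda_{ij}}\,\phi_{ij}$, the graph $\mathcal G$ has a mixing matrix with $\beta\le11/12$, while every consensus step with $R$ blocks and noise factor $Q$ satisfies*
$$
\operatorname{gap}(\hat W)\le\frac{8R}{\lfloor\log_2N\rfloor-2}.
$$

*Proof.* See Appendix C. ∎

Together, the theorems answer our question. Let $\beta^\star$ be the smallest $\beta$ of a mixing matrix on $\mathcal G$. Under Rayleigh fading, for every fixed $Q\ge1/64$,
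$$
\inf_{\Lambda:\ \mathcal G\text{ connected}}\ \ \sup_{R,\ \hat W}\ \frac{\operatorname{gap}(\hat W)}{R\,(1-\beta^\star)}=\Theta\!\left(\frac1{\log N}\right).\tag{4}
$$
Full duplex and instantaneous knowledge of all links therefore improve the worst case by at most a constant factor. By (2), $O(\log N)$ blocks of Algorithm 1 contract the disagreement by $e^{-(1-\beta)}$, whatever the degrees. The steady-state term in (2) is at most $O(\log N)$ times that of the scheduled scheme.

Assumption 1 excludes line-of-sight and correlated channels. These can be handled at the cost of one more logarithm.

**Theorem 3.** *Let $(h_{ij})$ be any fixed reciprocal channel known to the devices, and let $W$ be any mixing matrix on $\mathcal G$. With a suitable distribution on plans and a random Gaussian vector $v$ in line 1, Algorithm 1 is a consensus step with noise factor $1/64$ and $\mathcal D\succeq c(I-W)/\log^2N$.*

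*Proof.* See Appendix D. ∎

## IV. Examples

*Homogeneous fading.* The experiments in [1] use $h_{ij}\sim\mathcal{CN}(0,1)$ and $\gamma=1/2$. For large $N$, any two devices have a common neighbor in the instantaneous threshold graph with high probability, so scheduling takes $N$ blocks. In Algorithm 1, let each device join $S$ or $T$ by a fair coin, and set $p_i=\gamma/\sqrt{N-1}$. Then $\mathbb EL_\omega=(NI-\mathbf 1\mathbf 1^\top)/(2N-2)$. Lemma 1 below gives a gap of at least $1/16$ with two blocks.

*Two clusters.* Join two cliques of size $N/2\ge3$ by a perfect matching. Let $\Lambda_{ij}=\gamma^2$ on all edges and $\Lambda_{ij}=0$ elsewhere. Weight $1/4$ on the matching and $1/(2N)$ on the clique edges gives a constant gap. Theorem 1 therefore gives gap $\Omega(1/\log N)$, while the two standard approaches give $O(1/N)$ per block:

- An interference-free schedule, even a random one, serves at most two receivers per block. All other devices keep their models. Thus $\operatorname{tr}\mathcal D\le2R$, and the gap is at most $2R/(N-1)$.
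- Fixed symmetric scaling gives mean weights $p_ip_j$ on the edges, with row sums at most one. If $p_1$ is the largest value in a clique, then $\sum_{i\ne1}p_i^2\le p_1\sum_{i\ne1}p_i\le1$ within that clique. The matching edges that avoid both maximizers thus have total weight at most one, and the whole cut has weight at most three. The spectral gap of the mean matrix is at most $12/N$.

## V. Conclusions

At the noise level of thresholded channel inversion, interference costs one-hop linear consensus a worst-case factor $\Theta(\log N)$ in spectral gap per block. Two half-duplex blocks attain this order.

The results concern the consensus phase and do not count the error-free links that carry the gradient tracker in [1]. The distribution on plans comes from a minimax argument, and we have not optimized its constants or given a distributed way to compute it. Whether Theorem 3 needs its second logarithm remains open.

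## Appendix A: Proof of Theorem 1

We first show that interference within one plan costs only a constant.

**Lemma 1.** *Under Assumption 1, Algorithm 1 with a fixed plan $\omega$ is a consensus step with noise factor $1/64$ and $\mathcal D\succeq L_\omega/8$.*

*Proof.* For $i\in S$ and $j\in T$, put $A_{ij}=\sqrt{p_ip_j}\,h_{ij}/\gamma$ and $u_i=\overline{(Av)_i}$. Then
$$
\mathbb E|A_{ij}|^2=\pi_{ij},\qquad b_i=\sqrt{p_i}\,u_i,\qquad \xi_{ij}=u_iA_{ij}v_j.\tag{5}
$$
Here $v=\mathbf 1$, so $\mathbb E|u_i|^2=q_i\le1$ and $\mathbb E\xi_{ij}=\pi_{ij}$. The power constraint follows, and $\mathbb E\hat L=L_\omega$. Each active device listens once, with $a_i=b_i/(8\gamma)$, which gives the noise factor.

For a sum $U=\sum_jU_j$ of independent circularly symmetric variables,
$$
\mathbb E|U|^4=2(\mathbb E|U|^2)^2+\sum_j\big(\mathbb E|U_j|^4-2(\mathbb E|U_j|^2)^2\big).
$$
By Assumption 1 and Cauchy–Schwarz, any two linear forms $U,V$ in the entries of $A$ therefore satisfy
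$$
\mathbb E|UV|^2\le2\,\mathbb E|U|^2\,\mathbb E|V|^2.\tag{6}
$$

Fix $x\in\mathbb C^N$ and put $\mathcal E_i=\sum_j\pi_{ij}|x_i-x_j|^2$. The sum of $\mathcal E_i$ over either $S$ or $T$ is $x^HL_\omega x$.

For $i\in S$, we have $(\hat Lx)_i=u_i\sum_jA_{ij}(x_i-x_j)$, so (6) gives $\mathbb E|(\hat Lx)_i|^2\le2\mathcal E_i$.

For $j\in T$, the variables $\xi_{ij}$, $i\in S$, depend on different rows of $A$ and are independent. Also $\mathbb E|\xi_{ij}|^2\le2\pi_{ij}$ by (6). Separating mean and variance gives
$$
\mathbb E|(\hat Lx)_j|^2\le\Big|\sum_i\pi_{ij}(x_j-x_i)\Big|^2+2\mathcal E_j\le3\mathcal E_j.
$$

In particular, $\mathbb E[\hat L^H\hat L]\preceq8\,\mathbb E\hat L$. By (3),
$$
\mathcal D=\tfrac14\mathbb E\hat L-\tfrac1{64}\mathbb E[\hat L^H\hat L]\succeq\tfrac18\mathbb E\hat L.\tag{7}
$$
∎

Next we choose the powers.

**Lemma 2.** *For any disjoint $S,T$, there is a plan $(S,T,p)$ in which $\max(q_i,q_j)=1$ for every edge $\{i,j\}$ of $\mathcal G$ between $S$ and $T$.*

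*Proof.* Minimize
$$
\Phi(p)=\sum_{i\in S,\,j\in T}\pi_{ij}-\sum_{i\in S\cup T}\log p_i
$$
over $(0,1]^{S\cup T}$. A minimizer exists because $\Phi\to\infty$ when any $p_i\to0$. Since $p_i\,\partial_i\Phi=q_i-1$, the minimizer has $q_i\le1$, with equality whenever $p_i<1$.

If an edge between $S$ and $T$ had $q_i,q_j<1$, then $p_i=p_j=1$. This would give $q_i\ge\Lambda_{ij}/\gamma^2\ge1$, a contradiction. ∎

Lemma 2 gives no control over which devices receive the weight of a saturated device. We therefore choose $S$ and $T$ so that every possible recipient is useful. Given points $x_1,\dots,x_N$ in a Euclidean space and disjoint $S,T$, let $\delta_i$ be the distance from $x_i$ to the nearest point indexed by the opposite set.

**Lemma 3.** *For any points $x_1,\dots,x_N$ and any matching $\mathcal M$ on $\mathcal N$, there are disjoint $S,T$ such that*
$$
\sum_{\substack{\{i,j\}\in\mathcal M\\ i\in S,\ j\in T}}\min(\delta_i,\delta_j)^2\ \ge\ \frac{c_0}{\log N}\sum_{\{i,j\}\in\mathcal M}\|x_i-x_j\|^2,
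$$
*where $c_0>0$ is an absolute constant.*

This lemma is proved in Appendix B.

*Proof of Theorem 1.* Let $Y\succeq0$ be real, and write it as the Gram matrix of points $x_i$. Put $\ell_{ij}=\|x_i-x_j\|^2$. Build a matching $\mathcal M$ in $\mathcal G$ greedily, in decreasing order of $\ell_{ij}$. Let $m_i$ be the value of $\ell$ on the matching edge at $i$, or zero if $i$ is unmatched. Every edge of $\mathcal G$ satisfies $\ell_{ij}\le m_i+m_j$, so
$$
\operatorname{tr}\big((I-W)Y\big)=\sum_{i<j}w_{ij}\ell_{ij}\le\sum_im_i=2\sum_{\{i,j\}\in\mathcal M}\ell_{ij}.
$$
If the last sum is positive, take $S,T$ from Lemma 3 and the plan $\omega$ from Lemma 2. Then
$$
2\operatorname{tr}(L_\omega Y)=\sum_i\sum_j\pi_{ij}\ell_{ij}\ge\sum_{i\in S\cup T}q_i\delta_i^2\ge\frac{c_0}{\log N}\sum_{\{i,j\}\in\mathcal M}\ell_{ij}.
$$
Thus, with $\kappa=c_0/(4\log N)$, every $Y$ admits a plan for which $\operatorname{tr}\big((L_\omega-\kappa(I-W))Y\big)\ge0$.

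The convex hull $\mathcal L$ of the matrices $L_\omega$ is compact. The minimax theorem on $\mathcal L\times\{Y\succeq0:\operatorname{tr}Y=1\}$ gives a finitely supported distribution on plans with
$$
\mathbb EL_\omega\succeq\kappa(I-W).\tag{8}
$$
Averaging Lemma 1 over this distribution completes the proof. Note that (8) does not use Assumption 1. ∎

## Appendix B: Proof of Lemma 3

Write $\mathcal B(i,r)=\{j\in\mathcal N:\|x_i-x_j\|\le r\}$ and $n_i(r)=|\mathcal B(i,r)|$. We first treat one length scale.

**Lemma 4.** *Fix $\tau>0$ and put $\rho_i=1+\log\big(n_i(\tau)/n_i(\tau/100)\big)$. There is a random partition $(S,T)$ of $\mathcal N$ with the following property. Whenever $\|x_u-x_v\|\ge\tau$, with probability at least $1/32$ the indices $u,v$ are on opposite sides and*
$$
\delta_i\ge\frac{\tau}{5120\sqrt{\rho_i}}\qquad(i=u,v).
$$

*Proof.* Put $\epsilon=\tau/100$. Order $\mathcal N$ uniformly at random, as in [19]. For $0\le s\le3\epsilon$, let $Z_i(s)$ consist of those $j\in\mathcal B(i,4\epsilon+s)$ that come no later than the first element of $\mathcal B(i,4\epsilon-s)$. These sets are nonempty and increase with $s$. An index belongs to $Z_i(3\epsilon)$ with probability at most $1/n_i(\epsilon)$, so
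$$
\mathbb E|Z_i(3\epsilon)|\le n_i(7\epsilon)/n_i(\epsilon)\le e^{\rho_i}.\tag{9}
$$

Let $g$ be an independent real standard Gaussian vector. Let $m_i^+(s)$ and $m_i^-(s)$ be the maximum and minimum of $\langle g,x_j\rangle$ over $j\in Z_i(s)$. Define
$$
f(i)=\frac1{2\epsilon}\int_\epsilon^{2\epsilon}\big(m_i^+(s)+m_i^-(s)\big)\,ds,\qquad O_i=m_i^+(3\epsilon)-m_i^-(3\epsilon).
$$

*Distant points.* For a fixed order, $f(i)-\langle g,x_i\rangle$ is an odd, $6\epsilon$-Lipschitz function of $g$. By the Gaussian Poincaré inequality, its second moment is at most $36\epsilon^2$. Hence $f(u)-f(v)$ differs from $\langle g,x_u-x_v\rangle$ by more than $\tau/2$ with probability at most $144\epsilon^2/(\tau/2)^2<0.06$. Also $\mathbb P(|\langle g,x_u-x_v\rangle|\ge\tau)>0.31$. Therefore
$$
\mathbb P\big(|f(u)-f(v)|\ge\tau/2\big)\ge1/4.\tag{10}
$$

*Nearby points.* Suppose $\eta=\|x_i-x_j\|\le\epsilon$. The triangle inequality gives
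$$
Z_i(s-\eta)\subseteq Z_j(s)\subseteq Z_i(s+\eta)\qquad(\epsilon\le s\le2\epsilon).
$$
On $[0,3\epsilon]$, each of $m_i^\pm$ takes values in an interval of length $O_i$. Shifting the range of integration by $\eta$ thus changes its integral by at most $\eta O_i$. It follows that
$$
|f(i)-f(j)|\le\eta O_i/\epsilon.\tag{11}
$$
The Gaussian maximal inequality, Jensen's inequality and (9) give
$$
\mathbb EO_i\le14\epsilon\,\mathbb E\sqrt{2\log|Z_i(3\epsilon)|}\le20\epsilon\sqrt{\rho_i}.
$$
So $O_i>320\epsilon\sqrt{\rho_i}$ has probability at most $1/16$. With probability at least $1/8$, the event in (10) holds and $O_i\le320\epsilon\sqrt{\rho_i}$ for both $i=u,v$.

*Rounding.* Cut the real line into half-open intervals of length $\tau/2$, with a uniform random shift. Assign each interval to $S$ or $T$ by an independent fair coin, and assign $i$ according to $f(i)$.

Condition on the preceding event. Then $f(u)$ and $f(v)$ lie in different intervals. With probability at least $1/2$, both are farther than $\tau/16$ from every cut point. Independently, their intervals are on opposite sides with probability $1/2$. When both occur, (11) shows that for $i=u,v$, every point within $\tau/(5120\sqrt{\rho_i})$ of $x_i$ is on the side of $i$. ∎

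*Proof of Lemma 3.* We may rescale so that the longest edge of $\mathcal M$ has length one. Call the squared length of an edge its weight. Discard the edges shorter than $1/N$, which carry at most a quarter of the total weight.

An edge has *scale* $k$ if its length lies in $[2^k,2^{k+1})$. Keep only the heaviest residue class of scales modulo $11$. At least $1/15$ of the original weight remains.

*Step 1: Levels.* Put $\tau_k=2^k$ and $r_k=\tau_k/300$. For a remaining edge $e=\{u,v\}$ of scale $k$, define
$$
\alpha_e=\log\max\{n_u(r_k),n_v(r_k)\},\qquad \alpha'_e=\log\max\{n_u(\tau_k),n_v(\tau_k)\},
$$
$$
I_e=[\alpha_e+k,\ \alpha'_e+k+1].
$$
Each $I_e$ has length at least one and lies in $J=[-\lceil\log_2N\rceil,\,1+\log N]$.

Suppose an edge $e'$ of scale $k'\le k-11$ has an endpoint within $r_k/2$ of an endpoint $u$ of $e$. Since $3\tau_{k'}\le r_k/2$, the balls of radius $\tau_{k'}$ around both endpoints of $e'$ lie in $\mathcal B(u,r_k)$. Then $\alpha'_{e'}\le\alpha_e$, so $I_{e'}\cap I_e=\emptyset$. We have shown:

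(∗) If edges of different scales $k,k'$ have intersecting intervals, every endpoint of one is farther than $\max(r_k,r_{k'})/2$ from every endpoint of the other.

*Step 2: Construction.* Draw $t$ uniformly from $J$ and toss a fair coin. For each scale $k$, define disjoint sets $S_k,T_k$ as follows.

- On heads, put
$$
S_k=\{i:\log n_i(3r_k)<t-k-1\},\qquad T_k=\{j:\log n_j(r_k)\ge t-k-1\}.
$$
These sets are more than $2r_k$ apart, because $\|x_i-x_j\|\le2r_k$ implies $\mathcal B(j,r_k)\subseteq\mathcal B(i,3r_k)$.
- On tails, draw $(S_k,T_k)$ from Lemma 4 with $\tau=\tau_k$, independently of $t$.

An edge $e$ of scale $k$ is *active* if $t\in I_e$ and it has one endpoint in each of $S_k$ and $T_k$. Put these endpoints into $S$ and $T$, respectively, and use no other indices. The sets $S,T$ are disjoint because $\mathcal M$ is a matching.

By (∗), the endpoints of an active edge of scale $k$ are farther than $r_k/2$ from those of all active edges of other scales. Any separation up to $r_k/2$ that holds for them in $(S_k,T_k)$ therefore holds in $(S,T)$.

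*Step 3: Contribution of one edge.* Let $e=\{u,v\}$ have scale $k$, with endpoints named so that $\alpha_e=\log n_v(r_k)$.

Suppose first that $\log n_u(3r_k)<\alpha_e-1$. On heads with $t\in[\alpha_e+k,\alpha_e+k+1]$, we have $u\in S_k$ and $v\in T_k$. The edge is then active and $\delta_u,\delta_v\ge r_k/2$. Its expected contribution to the sum in Lemma 3 is at least $r_k^2/(8|J|)$.

Otherwise, both endpoints satisfy $\log n_i(3r_k)\ge\alpha_e-1$. Since $3r_k=\tau_k/100$,
$$
\rho_u,\rho_v\le\alpha'_e-\alpha_e+2\le2|I_e|.
$$
Using tails and Lemma 4, the expected contribution is at least
$$
\frac{|I_e|}{2|J|}\cdot\frac1{32}\cdot\frac{\tau_k^2}{5120^2\cdot2|I_e|}.
$$

In both cases the contribution is at least $c\|x_u-x_v\|^2/\log N$. Sum over the remaining edges and choose an outcome that attains at least the expectation. ∎

## Appendix C: Proof of Theorem 2

*The network.* Let $K=\lfloor\log_2N\rfloor-2$. Choose disjoint groups $X_k,Y_k$ of $2^k$ devices each, for $1\le k\le K$. The *core* consists of all devices outside $\bigcup_kX_k$. Define
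$$
\sqrt{\Lambda_{im}}=\begin{cases}\gamma,& i\ne m\text{ both in the core},\\ \gamma G_{l-k},& i\in Y_k,\ m\in X_l,\ k\le l,\end{cases}
$$
extend symmetrically, and set all other gains to zero. Here
$$
G_0=1,\qquad G_{j+1}=2\,K!\,\Gamma^{3K+1}G_j^K,
$$
and $\Gamma\ge2NK$ is chosen below.

*A good mixing matrix.* Let $L_1$ be the Laplacian of a matching that pairs $X_k$ with $Y_k$ for each $k$. Let $L_2$ subtract the core average on the core and vanish elsewhere. Then $W=I-(L_1+L_2)/4$ is a mixing matrix with $W\succeq I/4$. If a real vector $x$ has core average $\mu$, then
$$
\|x-\mu\mathbf 1\|^2\le2x^\top L_1x+3x^\top L_2x\le12\,x^\top(I-W)x.
$$
Hence $\beta\le11/12$.

*A typical event.* Consider any consensus step. We may assume that $R<K$ and that the gap is positive, since the claim is otherwise trivial. Then $\mathcal D\succeq0$, so $\mathbb E|\hat w_{im}|^2\le1$.

The $N\times N$ matrix $C_{im}=\gamma\sum_ra_i^rb_m^r$ has rank at most $R$. Cauchy–Schwarz gives $\mathbb E|C_{im}|\le\sqrt{QK}$. By Markov's inequality, we can choose $\Gamma$, depending only on $N$, $Q$ and the law of $\phi$, so that the event
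$$
\Omega=\big\{|\hat w_{im}|\le\Gamma,\ \ |C_{im}|\le\Gamma,\ \ \Gamma^{-1}\le|\phi_{im}|\le\Gamma\ \text{ for all }i\ne m\big\}
$$
has probability at least $1-1/K$.

*The rank constraint.* For $0\le j<l\le K$, call $(l,j)$ *live* if $|\hat w_{im}|\ge1/\Gamma$ for some $i\in Y_{l-j}$ and $m\in X_l$. We claim that on $\Omega$, for each $j$, at most $R$ pairs $(l,j)$ are live.

Otherwise, take live pairs with $l_0<\dots<l_R$ and witnesses $(i_s,m_s)$. By (1),
$$
|C_{i_sm_s}|\ge\frac1{\Gamma^2G_j},\qquad |C_{i_sm_t}|\le\frac{\Gamma^2}{G_{j+l_t-l_s}}\le\frac{\Gamma^2}{G_{j+1}}\quad(s<t).
$$
Every permutation other than the identity uses an entry with $s<t$, and all entries have modulus at most $\Gamma$. Since $R+1\le K$,
$$
\big|\det(C_{i_sm_t})_{s,t=0}^R\big|\ge(\Gamma^2G_j)^{-K}-\frac{K!\,\Gamma^{K+1}}{G_{j+1}}>0.
$$
This contradicts $\operatorname{rank}C\le R$ and proves the claim.

*Test vectors.* Let $x$ be the indicator of $X_l$, put $y=\hat Wx$, and define $\Delta_l=2^{-l}(\|x\|^2-\|y\|^2)\le1$. We have $\sum_iy_i=2^l$ and $2\operatorname{Re}y_i-|y_i|^2\le\min(1,2|y_i|)$. Therefore
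$$
2^l\Delta_l=\sum_i\big(2\operatorname{Re}y_i-|y_i|^2\big)-2^l\le\sum_{i\notin X_l}\min(1,2|y_i|).
$$
Outside $X_l$, only devices in $Y_1,\dots,Y_l$ can have $y_i\ne0$. If $i\in Y_{l-j}$ and $(l,j)$ is not live, then $|y_i|\le2^l/\Gamma$. Thus
$$
\Delta_l\le\sum_{j:\,(l,j)\text{ live}}2^{-j}+\frac{2N}\Gamma.\tag{12}
$$
By the claim, $\sum_l\Delta_l\le2R+1$ on $\Omega$. Off $\Omega$, the sum is at most $K$. Hence $\sum_l\mathbb E\Delta_l\le2R+2$.

On the other hand, $\mathcal D\mathbf 1=0$ gives $\mathbb E\Delta_l\ge(1-2^l/N)\operatorname{gap}(\hat W)\ge\operatorname{gap}(\hat W)/2$. We conclude that $\operatorname{gap}(\hat W)\le4(R+1)/K\le8R/K$. ∎

*Remark.* The gains above span a very large range. For $R=2$, $Q\le1$ and Rayleigh fading, two gain values with polynomial ratio give almost the same bound. Take the largest $K$ with $4K^K\le N$, groups of size $K^k$, and $G_j=12\Gamma^{10}$ for all $j\ge1$. Here $\Gamma$ can be polynomial in $N$. The $3\times3$ determinant argument still applies to $j=0$. In (12), $2^{-j}$ becomes $K^{-j}$, so the terms with $j\ge1$ contribute at most $2$ to $\sum_l\Delta_l$. The gap is then $O(1/K)=O(\log\log N/\log N)$.

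## Appendix D: Proof of Theorem 3

Fix a plan and keep the notation of (5). Now $|A_{ij}|^2=\pi_{ij}$, so $\|A\|^2\le N$. Put $K=\lceil\log_2N\rceil$. Let $\Pi_0$ be the spectral projection of $A^HA$ for $[0,1]$, and let $\Pi_k$ be the one for $(2^{k-1},2^k]$, $1\le k\le K$. Then
$$
\sum_k\Pi_k=I,\qquad A\Pi_kA^H\preceq2^kI,\qquad\sum_k2^k\Pi_k\preceq I+2A^HA.
$$

Draw $k$ uniformly from $\{0,\dots,K\}$, and then draw $v\sim\mathcal{CN}(0,\Pi_k)$. Write $\mathbb E_k$ for expectation given $k$. We have $\mathbb E_k|v_j|^2\le1$ and $\mathbb E_k|u_i|^2\le q_i\le1$, so the power and noise bounds hold as before. Moreover,
$$
\sum_k\mathbb E_k\xi_{ij}=A_{ij}\sum_m\bar A_{im}\sum_k(\Pi_k)_{jm}=\pi_{ij}.
$$
Thus $\mathbb E\hat L=L_\omega/(K+1)$.

Given $k$, inequality (6) holds for linear forms in $v$, since these are circular Gaussians. For $i\in S$, it gives
$$
\sum_k\mathbb E_k|(\hat Lx)_i|^2\le2\sum_k\mathbb E_k\Big|\sum_jA_{ij}(x_i-x_j)v_j\Big|^2=2\mathcal E_i.
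$$
For $j\in T$, put $\zeta_i=A_{ij}(x_j-x_i)$, so that $\|\zeta\|^2=\mathcal E_j$. Then
$$
\sum_k\mathbb E_k|(\hat Lx)_j|^2\le2\sum_k(\Pi_k)_{jj}\,\zeta^HA\Pi_kA^H\zeta\le2(1+2q_j)\mathcal E_j\le6\mathcal E_j.
$$
Hence $\mathbb E[\hat L^H\hat L]\preceq8\,\mathbb E\hat L$, and (7) gives $\mathcal D\succeq L_\omega/(8(K+1))$. Averaging over the distribution in (8) completes the proof. ∎
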